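# Unique continuation in risk aversion for the power utility maximization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two incomplete markets are equally good for all power utility investors whose risk aversion lies in some interval. Are they equally good for every power utility investor? We consider arbitrage-free markets with continuous prices whose mean-variance tradeoff is stochastically dominated by a given random variable $K^*$ with all exponential moments. We prove that the answer is positive for all pairs of such markets if and only if
$$\int^\infty \log\log\frac1{P(K^*\ge x)}\,\frac{dx}{x^2}=\infty .$$
If the integral converges, then on any compact interval of relative risk aversions that avoids $1$ and $2$, every ranking compatible with continuity occurs. This is so even for two Brownian markets with the same minimal martingale measure. The proof identifies the multiples of differences of values on such intervals with a Denjoy–Carleman class.

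**2020 Mathematics Subject Classification:** 91G10, 60H30, 26E10.

**Key words and phrases:** Power utility, incomplete markets, backward stochastic differential equation, mean-variance tradeoff, quasi-analytic class.

## 1. Introduction

Let the discounted asset prices be a continuous semimartingale $S=M+\int d\langle M\rangle\lambda$ on $[0,T]$, and let $\mathcal X$ be the set of nonnegative wealth processes $X=1+\pi\cdot S$. An investor with utility $x^p/p$, that is, with relative risk aversion $\gamma=1-p$, attains the expected utility $v(p)/p$, where
$$v(p)=\sup_{X\in\mathcal X}EX_T^p\quad(0<p<1),\qquad v(p)=\inf_{X\in\mathcal X}EX_T^p\quad(p<0).\tag{1.1}$$
We put $v(0)=1$ and
$$q=\frac p{p-1},\qquad Z=\mathcal E(-\lambda\cdot M),\qquad K=\langle\lambda\cdot M\rangle_T .$$
The random variable $K$ is the mean-variance tradeoff.

Mania and Tevzadze [12, Section 4] showed that for $p\in(0,1)$ their backward stochastic PDE reduces to the equation
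$$dV_t=\frac q2\,\frac{(\varphi_t+\lambda_tV_t)'d\langle M\rangle_t(\varphi_t+\lambda_tV_t)}{V_t}+\varphi_tdM_t+dN^\perp_t,\qquad V_T=1,\tag{1.2}$$
where $N^\perp$ is orthogonal to $M$ and $V_0=v(p)$. They solved it in two opposite cases. If the risk in $K$ can be hedged (their Case 1), or is orthogonal to the prices (their Case 2), then, respectively,
$$v(p)=(EZ_T^q)^{1-p},\qquad v(p)=Ee^{-qK/2}.\tag{1.3}$$

Both expressions are analytic in $p$. So among markets in which one of these formulas holds for all $p$, complete markets for instance, an arbitrarily short interval of investors determines the values of all the others. We ask whether this *unique continuation* persists between the two cases.

Continuity in $p$ was studied by Mania and Tevzadze [11] on the dual side, and by Nutz [16] and Mocha and Westray [13]. Kramkov and Pulido [8] obtained analytic expansions for quadratic BSDEs with small BMO data. Analyticity in the initial capital and high-order expansions are known for stochastically dominant markets [14, 15], where all investors in the class considered share one dual optimizer. We know of no earlier result on unique continuation in $p$.

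Our main result, Theorem 5.1, is an exact criterion. Let $K^*\ge0$ have all exponential moments and put $h(x)=-\log P(K^*\ge x)$. Unique continuation holds in the class of continuous arbitrage-free markets with $P(K\ge x)\le e^{-h(x)}$ if and only if
$$\int_1^\infty\frac{\log^+h(x)}{x^2}\,dx=\infty .\tag{1.4}$$
No regularity of $h$ is required. For example, the tail $\exp(-e^{x/\log x})$ is thin enough, whereas a Gaussian tail and even $\exp(-e^{x/\log^2x})$ are not.

When (1.4) fails, much more than uniqueness is lost. Take a compact interval $J\subset(-\infty,1)\setminus\{-1,0\}$ and disjoint open sets $O_1,O_2$. We construct two markets in the class such that an investor $p\in J$ strictly prefers the $i$th one exactly when $p\in O_i$. The two markets have the same filtration and the same process $Z$. They differ only in which of two Brownian motions, neither carrying a risk premium, can be traded before a fixed date.

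Both assertions come from a study of the functions $v$. Theorem 3.1 bounds the derivatives of $v$ by the moments of $K$. Theorem 4.1 gives a converse: for regular moment growth in the non-quasi-analytic range, *every* function on $J$ obeying these bounds is a multiple of a difference of two values. The building block is the gap between the two formulas (1.3).

Several tools are borrowed. The change of measure and numéraire is that of Kramkov and Sîrbu [10], and the contraction in BMO follows Tevzadze [18] and [8]. Measuring smoothness by analytic approximation goes back to Bernstein; see Dyn'kin [2]. Condition (1.4) has the form of Levinson's log-log condition [7]. In our examples complex zeros of random partition functions approach the real axis, as in the singularities of Griffiths [3], and their cancellation is analogous to that in Wolff's series [20].

## 2. Standing assumptions and auxiliary results

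By a *market* we mean a model satisfying the following conditions.

**A1)** The filtration satisfies the usual conditions, $\mathcal F_0$ is trivial, and $S$ is a continuous $\mathbb R^d$-valued semimartingale with an equivalent local martingale measure.

**A2)** $Ee^{cK}<\infty$ for every $c>0$.

The filtration need not be continuous. We write $\|\cdot\|_x$ for the norm of $L^x(P)$. The letter $\sigma$ denotes a stopping time, and $c,C$ are positive constants that may change from line to line.

For $X\in\mathcal X$ the product $ZX$ is a nonnegative local martingale. Hölder's inequality therefore gives, for $p\in(0,1)$ and $X_\sigma>0$,
$$E\big((X_T/X_\sigma)^p\mid\mathcal F_\sigma\big)\le\Big(E\big((Z_T/Z_\sigma)^q\mid\mathcal F_\sigma\big)\Big)^{1-p}.\tag{2.1}$$
If $K\le n$, the right side is at most $e^{-qn/2}$, because $Z^q=\mathcal E(-q\lambda\cdot M)e^{q(q-1)\langle\lambda\cdot M\rangle/2}$. In general, the Cauchy–Schwarz inequality gives $EZ_T^q\le(Ee^{(2q^2-q)K})^{1/2}$. Hence $v$ is locally bounded on $(-\infty,1)$.

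By Kramkov and Schachermayer [9, Theorem 2.2], applied to $x^p/p$ or to $\log x$, for each $p<1$ there is a strictly positive $\hat X\in\mathcal X$ such that
$$E\big(\hat X_T^{p-1}X_T\big)\le E\hat X_T^p<\infty\quad\text{for all }X\in\mathcal X.\tag{2.2}$$
Conversely, by the tangent inequality for $x^p$, any such $\hat X$ satisfies $E\hat X_T^p=v(p)$.

Let $\sigma_n=\inf\{t:\langle\lambda\cdot M\rangle_t\ge n\}\wedge T$. Denote by $v_n$ the value of the market stopped at $\sigma_n$, whose tradeoff is $K\wedge n$.

**Lemma 2.1.** *On each compact subset of $(-\infty,1)$ we have $|v-v_n|\le C\,P(K\ge n)^c$, with $c,C$ independent of $n$.*

*Proof.* Put $B=\{K\ge n\}$. Outside $B$ we have $X_T=X_{\sigma_n}$. For $0<p<p'<1$, Hölder's inequality gives
$$0\le v(p)-v_n(p)\le v(p')^{p/p'}P(B)^{1-p/p'}.$$
Let $p<0$, and let $\hat X$ be optimal in the stopped market. By convexity,
$$X_T^p\ge 1_{B^c}\big((1-p)\hat X_T^p+p\hat X_T^{p-1}X_{\sigma_n}\big),\qquad X\in\mathcal X .$$
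Together with (2.2), this yields $0\le v_n(p)-v(p)\le(1-p)E(\hat X_T^p1_B)$. Taking $X=1$ in (2.2) we get $E\hat X_T^{p-1}\le1$. Since $p=q(p-1)$ with $q\in(0,1)$, it follows that $E(\hat X_T^p1_B)\le P(B)^{1-q}$. ∎

*BMO martingales.* For a complex square integrable martingale with $N_0=0$, put
$$\|N\|_{\rm BMO}^2=\sup_\sigma\big\|E(|N_T-N_\sigma|^2\mid\mathcal F_\sigma)\big\|_\infty .$$
For a continuous adapted process $A$ of finite variation, put
$$\|A\|_*=\sup_\sigma\Big\|E\Big(\int_\sigma^T|dA|\;\Big|\;\mathcal F_\sigma\Big)\Big\|_\infty .$$
The energy inequality [1, 6] states that
$$E\Big(\Big(\int_\sigma^T|dA|\Big)^j\;\Big|\;\mathcal F_\sigma\Big)\le j!\,\|A\|_*^j,\qquad j=1,2,\dots\tag{2.3}$$
If $u$ is a real continuous martingale and $a,b\in\mathbb R$ satisfy $(a^2+|b|)\|u\|^2_{\rm BMO}\le1/4$, then
$$\sup_\sigma Ee^{au_\sigma+b\langle u\rangle_\sigma}\le\sqrt2 .\tag{2.4}$$
To see this, write the exponential as $\mathcal E(2au)^{1/2}e^{(a^2+b)\langle u\rangle}$ and use the Cauchy–Schwarz inequality and (2.3).

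*Denjoy–Carleman classes.* We use the Denjoy–Carleman theorem [5, Theorem 1.3.8] in the following form. Suppose that $|f^{(k)}|\le C^{k+1}M_k$ on an interval and $\sum M_k^{-1/k}=\infty$. If $f$ vanishes to infinite order at a point, then $f\equiv0$.

A *gauge* is a nondecreasing function $L:[1,\infty)\to[1,\infty)$ such that $L(x)/x$ is nonincreasing and tends to $0$, and
$$\int_1^\infty\frac{dx}{xL(x)}<\infty .\tag{2.5}$$
The part of this integral over $[\sqrt x,x]$ is at least $\log x/(2L(x))$, so $L(x)/\log x\to\infty$.

For a compact interval $J$, let $C_L(J)$ consist of the restrictions to $J$ of smooth functions that satisfy, on a neighborhood of $J$ and for some $A\ge1$,
$$|f^{(k)}|\le A^{k+1}k!\,L(k)^k,\qquad k\ge1.\tag{2.6}$$
Such functions form an algebra which contains the analytic functions and is stable under differentiation and analytic substitutions [5, Proposition 8.4.1]. By (2.5), it contains cutoff functions [5, Theorems 1.3.5 and 1.4.2].

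## 3. The value as a function of the exponent

We begin with a bounded tradeoff. What matters is that the radius of analyticity is at least of order $1/\|K\|_\infty$.

**Proposition 3.1.** *For each compact interval $I\subset(-\infty,1)$ there is $\delta>0$ with the following property. If $K\le n$, where $n\ge1$, and $p_0\in I$, then $v$ extends holomorphically to the disc $|p-p_0|<\delta/n$, and $|v|\le2v(p_0)$ there.*

*Proof.* All constants below depend only on $I$.

*Step 1: change of numéraire.* Let $\hat X$ satisfy (2.2) for $p_0$, and put
$$dR=\frac{\hat X_T^{p_0}}{v(p_0)}\,dP,\qquad\tilde S=\Big(\frac1{\hat X},\frac S{\hat X}\Big).$$
The ratios $G=X/\hat X$, $X\in\mathcal X$, are exactly the nonnegative processes $1+\pi\cdot\tilde S$, and (2.2) says that $E^RG_T\le1$. Applying this to small positive and negative multiples of bounded integrals, we see that $\tilde S$ is an $R$-local martingale. Thus $1/\hat X=\mathcal E(-m)$, where $m$ is an integral of $\tilde S$, and
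$$\hat X=\exp\big(m+\tfrac12\langle m\rangle\big).$$
Martingales and norms in the rest of this proof refer to $R$.

*Step 2: a bound for $m$.* Fix $p'\in(0,1)$ with $p'>\max I$, and put $\zeta=\hat X_T/\hat X_\sigma$. By (2.1), $E(\zeta^{p'}\mid\mathcal F_\sigma)\le e^{Cn}$.

We also have $E(\zeta^{p_0}\mid\mathcal F_\sigma)\ge e^{-Cn}$. For $p_0\le0$ this follows from the preceding bound by Jensen's inequality. For $p_0>0$ the conditional expectation is at least $1$, since otherwise one could improve $\hat X$ by stopping it at $\sigma$ on an $\mathcal F_\sigma$-measurable set.

The Bayes formula and Jensen's inequality now give $E^R(\zeta^a\mid\mathcal F_\sigma)\le e^{Cn}$ for $a=\min(1/2,\,p'-\max I)$. Furthermore,
$$\exp\Big(\frac{a(1-a)}4\big(\langle m\rangle_T-\langle m\rangle_\sigma\big)\Big)=\Big(\zeta^a\,\frac{\mathcal E(-am)_T}{\mathcal E(-am)_\sigma}\Big)^{1/2}.$$
Take conditional expectations and apply the Cauchy–Schwarz and Jensen inequalities. This gives
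$$\|m\|^2_{\rm BMO}\le Cn.\tag{3.1}$$

*Step 3: a complex backward equation.* Let $\delta<\min(1,(1-\max I)/2)$ and $p=p_0+\varepsilon$, where $\varepsilon\in\mathbb C$ and $|\varepsilon|<\delta/n$. Then $q$ is a bounded holomorphic function of $\varepsilon$.

Consider pairs $(Y,N)$, where $Y$ is a bounded adapted RCLL complex process and $N$ is a complex BMO martingale, in the ball
$$\big\|\sup_t|Y_t-1|\big\|_\infty\le\rho,\qquad\|N\|_{\rm BMO}\le\rho,$$
with $\rho\le1/2$. Let $N=N^\parallel+N^\perp$ be the Galtchouk–Kunita–Watanabe decomposition with respect to $\tilde S$. Then $N^\parallel$ is continuous and $\|N^\parallel\|_{\rm BMO}\le\|N\|_{\rm BMO}$. Using complex bilinear brackets, define $A_0=0$ and
$$dA=\frac q{2Y}\,d\langle N^\parallel\rangle+(q-1)\varepsilon\,d\langle N^\parallel,m\rangle+\frac\varepsilon2\big((q-1)\varepsilon-1\big)Y\,d\langle m\rangle .\tag{3.2}$$
Map $(Y,N)$ to the pair
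$$Y'_t=1-E^R(A_T-A_t\mid\mathcal F_t),\qquad N'=Y'-Y'_0-A .$$

The pair $(Y'-1,N')$ is linear in $A$, and by (2.3) both of its norms are at most $\sqrt2\|A\|_*$. By the Kunita–Watanabe inequality and (3.1), we have $\|A\|_*\le C(\rho^2+\delta)$. For the same reasons, $A$ is a Lipschitz function of $(Y,N)$ on the ball with constant $C(\rho+\delta)$.

Choosing first $\rho$ and then $\delta$ small, we obtain a contraction of the ball, uniformly in $\varepsilon$. The iterates starting from $(1,0)$ are holomorphic in $\varepsilon$, and hence so is the fixed point. It satisfies $Y=Y_0+A+N$, $Y_T=1$ and $|Y-1|\le1/2$. It is real when $\varepsilon$ is real.

*Step 4: verification.* Let $\varepsilon$ be real, and put
$$z=Y_-^{-1}\cdot N^\parallel+\varepsilon m,\qquad\hat Y=Y\hat X^\varepsilon,\qquad G^*=\mathcal E\big(z/(1-p)\big).$$
The Itô formula and (3.2) give
$$\frac{d\hat Y}{\hat Y_-}=\frac q2\,d\langle z\rangle+dz+\frac{dN^\perp}{Y_-},\qquad\frac{d(G^*)^{p-1}}{(G^*)^{p-1}}=\Big(1-\frac q2\Big)d\langle z\rangle-dz .$$
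Therefore $H=\hat Y(G^*)^{p-1}$ satisfies $dH=H_-Y_-^{-1}dN^\perp$. So $HG$ is a nonnegative local martingale for every $G$ from Step 1, and $E^R(H_TG_T)\le Y_0$.

We have $\|z\|_{\rm BMO}\le C(\rho+\delta)$. If $\rho$ and $\delta$ are small enough, (2.4) and (3.1) bound $\hat X_\sigma^\varepsilon$ and $(G^*_\sigma)^p$ in $L^4(R)$, uniformly in $\sigma$. Hence $HG^*$ is a true martingale. For $X^*=\hat XG^*$ and $X=\hat XG\in\mathcal X$ we obtain
$$E\big((X_T^*)^{p-1}X_T\big)=v(p_0)E^R(H_TG_T)\le v(p_0)Y_0=E(X^*_T)^p .$$
This is (2.2) for the exponent $p$. Thus $v(p_0+\varepsilon)=v(p_0)Y_0(\varepsilon)$, and the right side is the required extension. ∎

**Theorem 3.1.** *In every market $v\in C^\infty(-\infty,1)$. For each compact interval $I\subset(-\infty,1)$ there is $A\ge1$ such that*
$$|v^{(k)}(p)|\le A^{k+1}\,k!\,\big(1+\|K\|_{Ak}\big)^k,\qquad p\in I,\ k\ge1.\tag{3.3}$$

*Proof.* Let $n$ run through the powers of $2$. By Lemma 2.1,
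$$v=v_1+\sum_n(v_{2n}-v_n).$$
Fix $p_0\in I$. Since $v_n(p_0)\le\max(1,v(p_0))$, Proposition 3.1 shows that $v_{2n}-v_n$ is holomorphic and bounded by $C$ in the disc $|p-p_0|<\delta/(2n)$. By Lemma 2.1, it is bounded by $CP(K\ge n)^c$ on the real diameter.

We apply the two-constants theorem [17, Section 4.3] in each half-disc. On the concentric disc of half the radius, the harmonic measure of the diameter is bounded below by an absolute constant. Hence $|v_{2n}-v_n|\le CP(K\ge n)^\theta$ there, with $\theta\in(0,1)$ independent of $n$ and $p_0$. By Cauchy's estimate,
$$|(v_{2n}-v_n)^{(k)}(p_0)|\le C\,k!\,(4n/\delta)^kP(K\ge n)^\theta .$$
Put $l=1+\|K\|_{2k/\theta}$. Chebyshev's inequality gives $P(K\ge n)^\theta\le(l/n)^{2k}$. Summing over powers of $2$, we get
$$\sum_nn^kP(K\ge n)^\theta\le\sum_{n\le l}n^k+\sum_{n>l}l^{2k}n^{-k}\le4l^k .$$
Thus the series can be differentiated term by term any number of times. The term $v_1$ is controlled directly by Proposition 3.1, and (3.3) follows. ∎

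**Remark 3.1.** Since $1/Z\in\mathcal X$, we have $EZ_T^{-p}\le v(p)\le(EZ_T^q)^{1-p}$ for $p\in(0,1)$. Hence $v'(0)=-E\log Z_T=EK/2$, which is the maximal expected logarithmic utility. So $v$ determines the value of the logarithmic investor as well.

## 4. A pair of Brownian market models

Throughout this section $J\subset(-\infty,1)\setminus\{-1,0\}$ is a compact interval, and $\varsigma\in\{-1,1\}$ is the sign of its points. For $p\in J$ put
$$\gamma=1-p,\qquad w=e^{-q},\qquad y=\varsigma q(q-1)=\frac{|p|}{(1-p)^2}.$$

Let $\mathbb A=[0,\infty)^2\times[0,1]$, with points $a=(k,n,b)$, and let $\nu$ be a probability on $\mathbb A\times\{1,2\}$. Take a Brownian motion $(W^0,W^1,W^2)$ on $[0,3]$ with its augmented filtration. Let $(a,\iota)$ be a measurable function of $W^0_1$ with law $\nu$. Writing $\Phi$ for the standard normal distribution function, set
$$K=2\big(k+n+\varsigma n\,1_{\{\Phi(W^\iota_2-W^\iota_1)\le b\}}\big)\ge0 .$$
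For $i=1,2$, the $i$th model has the single risky asset
$$S^i_t=B^i_t+\sqrt K\,(t-2)^+,\qquad B^i_t=W^i_{t\wedge2}+W^0_t-W^0_{t\wedge2}.$$
One may use the positive price $\mathcal E(S^i)$ instead, since it generates the same wealth processes.

Both models have the tradeoff $K$ and the same process $Z$, with
$$Z_T=\exp\big(-\sqrt K(W^0_3-W^0_2)-K/2\big).$$
As $E(Z_T\mid\mathcal F_2)=1$, condition A1) holds. If A2) also holds, we call the two models *twin markets* and denote their values by $v^1,v^2$.

After time $1$, the remaining risk in $K$ is traded in market $\iota$ and is orthogonal to the price in the other market. These are the two cases of (1.3).

**Proposition 4.1.** *For twin markets and $p\in J$,*
$$v^1(p)-v^2(p)=\int_{\mathbb A}D_a\,\big(\nu(da,\{1\})-\nu(da,\{2\})\big),$$
*where*
$$D_a=w^{k+n}\Big[\big(1-b+be^{ny}\big)^\gamma-\big(1-b+be^{n\gamma y}\big)\Big].\tag{4.1}$$

*Proof.* Fix $i$, and put
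$$\Xi=e^{q(q-1)(k+n)}(1-b+be^{ny})\,1_{\{\iota=i\}}+e^{q(q-1)K/2}\,1_{\{\iota\ne i\}},\qquad U_t=E(Z_T^q/\Xi\mid\mathcal F_t).$$
On $\{\iota=i\}$, the variable $U_T$ is a function of $a$ and of the increments of $B^i$ after time $1$, and $U_1=1$. On $\{\iota\ne i\}$ we have $U=\mathcal E(-q\sqrt K1_{(2,3]}\cdot B^i)$. Thus $U$ is a positive martingale of the form $1+\pi\cdot B^i$. By the Itô formula, $\hat X=U/Z$ is a wealth process in market $i$, and $\hat X_T^{p-1}=Z_T\Xi^\gamma$.

The variable $\Xi$ depends only on $W^0_1$ and $W^{3-i}$, and $\Xi^\gamma$ is integrable by A2). Hence the martingale $E(\Xi^\gamma\mid\mathcal F_t)$ is orthogonal to $B^i$. Its product with $ZX$ is a nonnegative local martingale, so
$$E(\hat X_T^{p-1}X_T)\le E\Xi^\gamma\quad\text{for all }X\in\mathcal X.$$
For $X=\hat X$ equality holds: condition on $\mathcal F_1$ when $\iota=i$, and on $\mathcal F_2$ otherwise. By (2.2), $v^i(p)=E\Xi^\gamma$.

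Finally, $\gamma q(q-1)=-q$. So the conditional mean of $\Xi^\gamma$ given $(a,\iota)$ is $w^{k+n}(1-b+be^{ny})^\gamma$ if $\iota=i$, and $w^{k+n}(1-b+be^{n\gamma y})$ otherwise. ∎

**Theorem 4.1.** *Let $L$ be a gauge, let $J\subset(-\infty,1)\setminus\{-1,0\}$ be a compact interval, and let $f:J\to\mathbb R$. The following assertions are equivalent:*

*(i) $f\in C_L(J)$;*

*(ii) $f=c\,(v^1-v^2)$ on $J$ for some $c>0$ and two markets whose tradeoffs satisfy $\|K\|_x=O(L(x))$ as $x\to\infty$.*

*The markets in (ii) can be chosen to be twins.*

*Proof.* Assertion (ii) implies (i) by Theorem 3.1, because $L(Ak)\le AL(k)$. For the converse we represent $f$ as an integral of the functions $D_a$.

*Step 1: approximation and interpolation.* On $J$ the function $p\mapsto y$ is positive and has nonzero derivative. We take $y$ as the variable and write $J=[\alpha,\beta]\subset(0,\infty)$. Put
$$\Theta=1/\Gamma(-\gamma),\qquad D_*=D_{(0,1,1/2)} .$$
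The zeros of $\Theta$ in $J$ are simple and occur where $\gamma$ is an integer. Since $\gamma\ne1$, the strict Jensen inequality gives $D_*\ne0$ on $J$.

Choose $\ell\in(0,\alpha/2)$ so small that the complex $\ell$-neighborhood $\Omega$ of $J$ has the following properties. The functions $\gamma,w,D_*$ are holomorphic near $\overline\Omega$. On $\overline\Omega$, the function $w$ is injective, $wD_*\neq0$, and $\Theta$ has no zeros outside $J$.

There is an $\ell'$-neighborhood $\Omega'\subset\Omega$ of $J$ with the following property.

**P)** If $g$ is holomorphic on $\Omega$, $|g|\le1$ and $j\ge1$, there is a polynomial $Q$ of degree at most $j$ with $|g-Q(w)|\le Ce^{-cj}$ on $\Omega'$. The sum of the moduli of its coefficients is at most $Ce^{Cj}$.

Indeed, $g\circ w^{-1}$ is bounded in a fixed Bernstein ellipse around the segment $w(J)$. Its Chebyshev coefficients therefore decrease geometrically [19, Theorem 8.1]. We truncate the series and choose $\Omega'$ so that $w(\Omega')$ lies in a smaller ellipse.

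Write $|g|_{\Omega'}=\sup_{\Omega'}|g|$. Since $w^kD_*=D_{(k,1,1/2)}$, every function $Q(w)D_*$ is a finite linear combination of the $D_a$. Let $\Pi g=Q(w)D_*$ be the interpolant of $g$ at the zeros of $\Theta$ in $J$, with $\deg Q$ less than their number. If there are no zeros, put $\Pi=0$. For $g$ bounded and holomorphic on $\Omega'$, the coefficients of $Q$ are at most $C|g|_{\Omega'}$, and the maximum principle gives
$$\big|(g-\Pi g)/\Theta\big|_{\Omega'}\le C|g|_{\Omega'} .\tag{4.2}$$
Moreover, $f_1=(f-\Pi f)/\Theta\in C_L(J)$. This follows from the formula $g(y)/(y-y_1)=\int_0^1g'(y_1+u(y-y_1))\,du$, valid when $g(y_1)=0$.

*Step 2: a weighted Fourier space.* Extend $L$ to $[0,1]$ by the value $L(1)$. Let $\omega$ be the inverse of $x\mapsto xL(x)$, extended to $\mathbb R$ as an even function. On $(0,\infty)$ it is increasing and $\omega(\xi)/\xi$ is nonincreasing, so $\omega$ is subadditive. Also $\omega(\xi)\ge c\sqrt{|\xi|}$ for $|\xi|\ge1$.

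Choose a cutoff $\chi$ of class $C_L$ which equals $1$ on $J$ and is supported in a small real neighborhood of $J$, inside $\Omega'$ and inside the domain of $f_1$. Fix a period longer than this neighborhood. Let $\xi$ range over the corresponding lattice of frequencies, and put $e_\xi(y)=e^{i\xi y}$.

Suppose that a function is supported in $\operatorname{supp}\chi$ and satisfies (2.6). Integration by parts bounds its Fourier coefficient at $\xi$ by $CA(AkL(k)/|\xi|)^k$. For large $|\xi|$ take $k=\lfloor\omega(\xi)/(eA)\rfloor$. The bound is then at most $C'e^{-\omega(\xi)/(eA)}$.

Consequently there is $\eta>0$ such that the Banach space
$$\mathcal A=\Big\{\sum c_\xi e_\xi:\ \Big\|\sum c_\xi e_\xi\Big\|=\sum|c_\xi|e^{\eta\omega(\xi)}<\infty\Big\}$$
contains $\chi f_1$, and
$$\|\chi g\|\le C|g|_{\Omega'}\tag{4.3}$$
for all bounded holomorphic $g$ on $\Omega'$. For (4.3) we have used Cauchy's estimates and the Leibniz rule. By subadditivity, $\|e_\xi g\|\le e^{\eta\omega(\xi)}\|g\|$ for $g\in\mathcal A$.

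*Step 3: a single frequency.* For large $\xi>0$ put
$$\tau=\frac{\eta\,\omega(\xi)}{10},\qquad n=\frac\xi\tau=\frac{10}\eta L(\omega(\xi)).$$
Then $n=o(\tau)$ and $n/\log\tau\to\infty$. Lemma A.1 of the Appendix gives a complex measure $\mu_\xi$ on $\mathbb A$ and holomorphic functions $r_\xi,s_\xi$ on $\Omega'$ such that
$$\Theta e_\xi=\int D_a\,\mu_\xi(da)+\Theta e_\xi r_\xi+s_\xi\quad\text{on }J.\tag{4.4}$$
Here $|r_\xi|_{\Omega'}\to0$. Since $\pi/10<1/2$, we also have $|s_\xi|_{\Omega'}+|\mu_\xi|(\mathbb A)\le e^{\eta\omega(\xi)/2}$ for large $\xi$. Negative frequencies are obtained by complex conjugation and reflection.

Add to $\mu_\xi$ the finitely supported measure representing $\Pi s_\xi$, and put
$$\varrho_\xi=\chi\big(e_\xi r_\xi+(s_\xi-\Pi s_\xi)/\Theta\big).$$
By (4.2) and (4.3), for all sufficiently large $|\xi|$,
$$\Theta\,(e_\xi-\varrho_\xi)=\int D_a\,\mu_\xi(da)\ \text{ on }J,\qquad\|\varrho_\xi\|\le\tfrac12e^{\eta\omega(\xi)} .\tag{4.5}$$

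For each of the finitely many remaining frequencies, apply P) to $\Theta e_\xi/D_*$. This gives (4.4) with a finitely supported measure, $r_\xi=0$, and $|s_\xi|_{\Omega'}$ as small as we please. So (4.5) can be achieved for every $\xi$. By construction,
$$|\mu_\xi|(\mathbb A)\le Ce^{\eta\omega(\xi)/2},\qquad k+n\le CL(1+\omega(\xi))\ \text{ on }\operatorname{supp}\mu_\xi .\tag{4.6}$$

*Step 4: summation.* By (4.5), the rule $\mathcal Te_\xi=\varrho_\xi$ defines an operator of norm at most $1/2$ on the weighted $\ell^1$ space $\mathcal A$. Write
$$(\mathrm{Id}-\mathcal T)^{-1}(\chi f_1)=\sum c_\xi e_\xi\in\mathcal A .$$
Let $\mu$ be the sum of $\sum c_\xi\mu_\xi$ and the finitely supported measure representing $\Pi f$. For $x\ge1$ and $u\ge0$,
$$L(1+u)\le L(x)(1+u/x)\le CL(x)e^{\eta u/(2x)} .$$
Therefore (4.6) shows that $\mu$ is finite and
$$\int(k+n)^x\,d|\mu|\le\big(CL(x)\big)^x,\qquad x\ge1.\tag{4.7}$$

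On $J$ we have $|D_a|\le Ce^{C(k+n)}$. Since $L(u)=o(u)$, (4.6) allows us to multiply the identities (4.5) by $c_\xi$ and sum them. We obtain
$$f=\Pi f+\Theta f_1=\int D_a\,\mu(da)\quad\text{on }J.$$
As $f$ and $D_a$ are real on $J$, we may replace $\mu$ by its real part $\mu^+-\mu^-$. If this measure is zero, take twins with $K=0$. Otherwise put
$$c=|\mu|(\mathbb A),\qquad\nu(\cdot,\{1\})=\mu^+/c,\qquad\nu(\cdot,\{2\})=\mu^-/c .$$
Since $K\le4(k+n)$, (4.7) gives $\|K\|_x=O(L(x))$. This is $o(x)$, so A2) holds. Proposition 4.1 now yields $f=c(v^1-v^2)$ on $J$. ∎

## 5. The criterion for unique continuation

Let $K^*\ge0$ be a random variable with all exponential moments, and put
$$h(x)=-\log P(K^*\ge x)\in[0,\infty].$$
Denote by $\mathfrak M(K^*)$ the class of markets with $P(K\ge x)\le e^{-h(x)}$ for all $x>0$. An investor $p\ne0$ *strictly prefers* market $i$ to market $j$ if $v^i(p)/p>v^j(p)/p$.

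**Theorem 5.1.** *a) Suppose that (1.4) holds. If the values of two markets in $\mathfrak M(K^*)$ coincide on a set with an accumulation point in $(-\infty,1)$, then they coincide on all of $(-\infty,1)$.*

*b) Suppose that (1.4) fails. Let $J\subset(-\infty,1)\setminus\{-1,0\}$ be a compact interval, and let $O_1,O_2\subset\mathbb R$ be disjoint open sets. Then there are twin markets in $\mathfrak M(K^*)$ such that an investor $p\in J$ strictly prefers market $i$ if and only if $p\in O_i$. In particular, two markets in $\mathfrak M(K^*)$ can have equal values on one interval and different values on another.*

*Proof.* a) Put $g(u)=\inf\{x\ge1:h(x)\ge u\}$. Since $K^*$ has all exponential moments, there is $x_0\ge1$ with $h(x)\ge x$ for $x\ge x_0$. If $u\ge1$ and $x>\max(x_0,g(u^2))$, then $h(x)\ge u\sqrt x$. Using $xe^{-\sqrt x}\le1$, we get
$$E(K^*)^u=\int_0^\infty ux^{u-1}e^{-h(x)}dx\le\max(x_0,g(u^2))^u+u\int_1^\infty e^{-\sqrt x}dx .$$
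Hence $1+\|K\|_u\le Cg(u^2)$ in every market of the class. By Theorem 3.1, on each compact interval the difference $f=v^1-v^2$ satisfies
$$|f^{(k)}|\le C^{k+1}M_k,\qquad M_k=k!\,g(A^2k^2)^k,$$
for some $A\ge1$. By Fubini's theorem,
$$\int_1^\infty\frac{du}{ug(u)}=\int_1^\infty\int_{g(u)}^\infty\frac{dx}{x^2}\,\frac{du}u\ge\int_1^\infty\frac{\log^+h(x)}{x^2}\,dx=\infty .$$
Since $g$ is nondecreasing, the integral test gives
$$\sum_kM_k^{-1/k}\ge\sum_k\frac1{k\,g(A^2k^2)}=\infty .$$
A smooth function vanishes to infinite order at an accumulation point of its zeros. The Denjoy–Carleman theorem therefore shows that $f=0$ on every compact subinterval of $(-\infty,1)$ containing that point.

b) In this case $h$ is finite everywhere. We first find a gauge with
$$L(h(x))=o(x),\qquad x\to\infty.\tag{5.1}$$
Put $h_j=\max(e,h(2^{j+1}))$ for $j\ge0$. Since (1.4) fails and $h$ is nondecreasing, $\sum2^{-j}\log h_j<\infty$. Choose positive $d_j\to\infty$ with $\sum d_j2^{-j}\log h_j<\infty$, and define
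$$\frac1{L(u)}=c\Big(u^{-1/2}+\sum_jd_j2^{-j}\min(1,h_j/u)\Big),$$
where $c$ is fixed by $L(1)=1$. Then $L$ is nondecreasing and $u/L(u)$ increases to infinity. Termwise integration gives (2.5), so $L$ is a gauge. For large $j$ and $2^j\le x\le2^{j+1}$ we have $L(h(x))\le x/(cd_j)$, which proves (5.1).

Next we construct a function with the prescribed signs. Take a nonzero real compactly supported function $\chi_0$ of class $C_L$ whose support has left endpoint $0$, and put $\psi(x)=\int_{-\infty}^x\chi_0^2$. Then $\psi$ is bounded, satisfies (2.6) on $\mathbb R$, and is positive exactly on $(0,\infty)$. We may assume that each $O_i$ is bounded. If $(\alpha_j,\beta_j)$ are its components, the function
$$\phi_i(p)=\sum_j2^{-j}\psi(p-\alpha_j)\psi(\beta_j-p)$$
is of class $C_L$, is nonnegative, and is positive exactly on $O_i$.

Apply Theorem 4.1 to $f=\varsigma(\phi_1-\phi_2)$. We obtain twin markets with the required ranking and with $\|K\|_u\le CL(u)$. Chebyshev's inequality and (5.1) give, for all $x$ beyond some $x_1$,
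$$P(K\ge x)\le\big(CL(h(x))/x\big)^{h(x)}\le e^{-h(x)} .$$
Finally, put $\epsilon=e^{-h(x_1)}$ and replace $\nu$ by $\epsilon\nu+(1-\epsilon)\nu_0$, where $\nu_0$ is a probability concentrated on $a=(0,0,0)$. This multiplies both $v^1-v^2$ and $P(K\ge x)$, $x>0$, by $\epsilon$. The ranking is unchanged, and the new twins belong to $\mathfrak M(K^*)$. ∎

**Remark 5.1.** Theorems 4.1 and 5.1 b) prescribe nothing outside $J$. Some restriction at $p=0$ is necessary in Theorem 4.1, since $v(0)=1$ in every market. The point $p=-1$ is excluded because it is the critical point of $q(q-1)$, and we do not know whether this is more than a feature of the construction. Neither exclusion affects the criterion (1.4).

## Appendix A

We keep the notation of Step 1 in the proof of Theorem 4.1. The next lemma shows that tradeoffs of size $n$ can produce the much higher frequency $n\tau$, at a cost that is only exponential in $n+\tau$.

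**Lemma A.1.** *Let $\tau\to\infty$ and $n/\log\tau\to\infty$, and put $\xi=n\tau$. For large $\tau$ there are a complex measure $\mu$ on $\mathbb A$ and holomorphic functions $r,s$ on $\Omega'$ such that*
$$\Theta e_\xi=\int D_a\,\mu(da)+\Theta e_\xi r+s\quad\text{on }J,$$
$$|r|_{\Omega'}\to0,\qquad|s|_{\Omega'}+|\mu|(\mathbb A)\le e^{\pi\tau+Cn}.$$
*The measure $\mu$ is supported in $[0,Cn]\times\{n\}\times[0,1]$.*

*Proof.* For $x_0<0<x_1$ and $\gamma,\tau>0$ we have
$$\int_{x_0}^{x_1}e^{-i\tau x}(1+e^x)^\gamma dx=\frac{\Gamma(-i\tau)\Gamma(i\tau-\gamma)}{\Gamma(-\gamma)}-\sum_{j\ge0}\binom\gamma j\frac{e^{(j-i\tau)x_0}}{j-i\tau}+\sum_{j\ge0}\binom\gamma j\frac{e^{(\gamma-j-i\tau)x_1}}{\gamma-j-i\tau}.\tag{A.1}$$
To prove this, replace $-i\tau$ by $z$ and assume first that $0<\operatorname{Re}z<-\operatorname{Re}\gamma$. The integral over $\mathbb R$ is then the beta integral $\Gamma(z)\Gamma(-\gamma-z)/\Gamma(-\gamma)$, and the two tails are computed from the binomial series. Meromorphic continuation in $(z,\gamma)$ gives (A.1).

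Put $y_-=\alpha-2\ell>0$ and $y_+=\beta+2\ell$. For $y\in J$ consider
$$F(y)=n\int_{y_-}^{y_+}e^{i\xi u}\big(1+e^{-nu}(e^{ny}-1)\big)^{\gamma(y)}du .$$
Let $\tilde y=y+n^{-1}\log(1-e^{-ny})$, so that $e^{n\tilde y}=e^{ny}-1$. Substitute $x=n(\tilde y-u)$ and apply (A.1) with $x_0=n(\tilde y-y_+)$ and $x_1=n(\tilde y-y_-)$. We obtain
$$F=\Theta\,e_\xi\,(1-e^{-ny})^{i\tau}\,\Gamma(-i\tau)\Gamma(i\tau-\gamma)+s_0,$$
where
$$s_0=e^{i\xi y_-}\sum_{j\ge0}\binom\gamma j\frac{e^{(\gamma-j)x_1}}{\gamma-j-i\tau}-e^{i\xi y_+}\sum_{j\ge0}\binom\gamma j\frac{e^{jx_0}}{j-i\tau}.$$

For $y\in\Omega$ and large $\tau$ we have $\operatorname{Re}x_0\le-n\ell/2$, $\operatorname{Re}x_1\ge n\ell/2$ and $|x_1|\le Cn$, and all the denominators have modulus at least $1$. Also $\sum_j|\binom\gamma j|t^j\le(1-t)^{-|\gamma|}$ for $0\le t<1$. Hence $s_0$ is holomorphic on $\Omega$ and $|s_0|\le e^{Cn}$.

Since $\tau e^{-ny_-}\to0$, the factor $(1-e^{-ny})^{i\tau}$ tends to $1$ uniformly on $\Omega$. We also use the standard relations [4, 5.4.3 and 5.11.12]
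$$\Gamma(i\tau)\Gamma(-i\tau)=\frac\pi{\tau\sinh\pi\tau},\qquad\frac{\Gamma(i\tau-\gamma)}{\Gamma(i\tau)}=(i\tau)^{-\gamma}(1+o(1)).$$
The second follows from Stirling's formula and is uniform for bounded $\gamma$. With $c_\tau=\tau\sinh(\pi\tau)/\pi$, we get
$$c_\tau F=\Theta\,e_\xi\,(i\tau)^{-\gamma}(1+r_0)+c_\tau s_0\quad\text{on }J,\tag{A.2}$$
where $r_0$ is holomorphic on $\Omega$ and tends to $0$ uniformly.

On $\Omega$ the modulus of $(i\tau)^\gamma w^{-n}$ lies between $e^{-Cn}$ and $e^{Cn}$. Apply P) with degree a sufficiently large multiple of $n$. This gives a polynomial $Q(w)=\sum Q_kw^k$ with $\deg Q\le Cn$ and $\sum|Q_k|\le e^{Cn}$, such that
$$Q(w)\,w^n(i\tau)^{-\gamma}\to1\quad\text{uniformly on }\Omega'.\tag{A.3}$$

Define
$$\mu=c_\tau\,n\sum_kQ_k\int_{y_-}^{y_+}e^{i\xi u}\,\delta_{(k,\,n,\,e^{-nu})}\,du ,$$
where $\delta_a$ is the unit mass at $a$. This measure has the stated support, and its total variation is at most $e^{\pi\tau+Cn}$. By (4.1),
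$$\int D_a\,\mu(da)=c_\tau Q(w)w^n(F-s_1),\qquad s_1=n\int_{y_-}^{y_+}e^{i\xi u}\big(1+e^{-nu}(e^{n\gamma y}-1)\big)du .$$
The function $s_1$ is holomorphic on $\Omega$ and bounded by $e^{Cn}$. By (A.2) and (A.3), the lemma holds with
$$r=1-Q(w)w^n(i\tau)^{-\gamma}(1+r_0),\qquad s=c_\tau Q(w)w^n(s_1-s_0).\qquad∎$$

## References

1. C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B*. North-Holland, 1982.
2. E. M. Dyn'kin, The pseudoanalytic extension. *J. Anal. Math.* 60 (1993), 45–70.
3. R. B. Griffiths, Nonanalytic behavior above the critical point in a random Ising ferromagnet. *Phys. Rev. Lett.* 23 (1969), 17–19.
4. *Handbook of Mathematical Functions* (NIST; F. W. J. Olver et al., eds.). Cambridge Univ. Press, 2010.
5. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
6. N. Kazamaki, *Continuous Exponential Martingales and BMO*. Lecture Notes in Math. 1579, Springer, 1994.
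7. P. Koosis, *The Logarithmic Integral I*. Cambridge Univ. Press, 1988.
8. D. Kramkov and S. Pulido, Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model. *SIAM J. Financial Math.* 7 (2016); arXiv:1410.6144.
9. D. Kramkov and W. Schachermayer, The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* 9 (1999), 904–950.
10. D. Kramkov and M. Sîrbu, On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* 16 (2006), 1352–1384.
11. M. Mania and R. Tevzadze, A unified characterization of $q$-optimal and minimal entropy martingale measures by semimartingale backward equations. *Georgian Math. J.* 10 (2003), 289–310.
12. M. Mania and R. Tevzadze, Backward stochastic PDEs related to the utility maximization problem. arXiv preprint, June 2008; *Georgian Math. J.* 17 (2010).
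13. M. Mocha and N. Westray, The stability of the constrained utility maximization problem: a BSDE approach. *SIAM J. Financial Math.* 4 (2013); arXiv:1107.0190.
14. O. Mostovyi, M. Sîrbu and T. Zariphopoulou, On the analyticity of the value function in optimal investment and stochastically dominant markets. arXiv:2002.01084.
15. O. Mostovyi and T. Zariphopoulou, High-order expansions of the optimizer map via Bell polynomials. arXiv:2608.08900.
16. M. Nutz, Risk aversion asymptotics for power utility maximization. *Probab. Theory Related Fields* 152 (2012); arXiv:1003.3582.
17. T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
18. R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.* 118 (2008), 503–515.
19. L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.
20. J. Wolff, Sur les séries $\sum A_k/(z-\alpha_k)$. *C. R. Acad. Sci. Paris* 173 (1921).
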